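# Nonparametric Simultaneous Confidence Bands: Locally Optimal Widths for Unknown Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We build nonasymptotic simultaneous confidence bands for band-limited regression functions without knowing the distribution of the inputs or that of the noises. For every input distribution, the width of the band is bounded, at all points at once, by a modulus of continuity. In the noisy case this bound is locally minimax around every input distribution and at every point, even against methods that know the input distribution. The loss is a factor of order $\sqrt{\ln n}$, which simultaneous coverage makes unavoidable in general. The maximal width is $O((\ln n/n)^{1/2})$ for noise-free outputs and $O((\ln n/n)^{1/4})$ for noises with finite variance, and the latter rate is optimal. For input densities with polynomial tails we compute the optimal width at each point. There, up to the logarithmic factor, not knowing the density costs an additive $n^{-1/2}$, while not knowing that the noise is symmetric costs a power of $n$.

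**Keywords:** nonasymptotic confidence bands, Paley-Wiener spaces, unknown design, modulus of continuity, median of means

**AMS subject classification:** 46E22, 62G15, 62C20

## 1 Introduction

A confidence band should contain the regression function with a prescribed probability, and it should be narrow wherever the data allow. We pursue both goals for band-limited functions sampled from an unknown distribution.

The data are $(x_k,y_k)\in\mathbb R^m\times\mathbb R$, $k\in[n]$, where $y_k=f_*(x_k)+\varepsilon_k$. Given a risk probability $\alpha\in(0,1)$, we seek intervals $I(x)$ of small length $|I(x)|$ whose *reliability* satisfies
$$\nu(I)\doteq\mathbb P\big(f_*(x)\in I(x)\text{ for all }x\in\mathbb R^m\big)\ge1-\alpha .$$

Horváth and Csáji [1, Theorem 2], extending [2], obtained this guarantee for almost all $x$ when the input density is known and positive. The construction was refined in [3] and proved strongly uniformly consistent in [4], still for a known density. Removing that knowledge and finding convergence rates are both left open in [4]. We settle both problems. The main result is Theorem 2, and Theorems 3 and 4 give the corresponding lower bounds.

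We borrow several ideas. Weights that balance worst-case bias against variance, and their link to a modulus of continuity, come from Donoho [5]. Comparing optimized weights with population weights is a device from [6]. For one functional on a fixed Hilbert ball, optimal bounds under an unknown design are given in [7]. Design-dependent widths for Hölder classes appear in [8]. Taking medians over blocks goes back to [9], and majority votes of bands are used in [3]. The additional difficulty here is that *the class of admissible functions itself depends on the unknown distribution*. Lemma 1 shows that a slightly enlarged class can be learned up to a constant dilation. Lemma 5 shows that the enlargement costs only a constant in the local minimax sense.

**Definition 1.** For $\eta>0$, the *Paley-Wiener space* $\mathcal H$ consists of the continuous real functions in $\mathcal L^2(\mathbb R^m)$ whose spectrum lies in $[-\eta,\eta]^m$. It carries the $\mathcal L^2$ norm $\|\cdot\|$.

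Its reproducing kernel is $k(u,v)=\pi^{-m}\prod_j\sin(\eta(u_j-v_j))/(u_j-v_j)$, with $k(u,u)=k_0\doteq(\eta/\pi)^m$. Let $|\cdot|$ be the maximum norm on $\mathbb R^m$. Every $g\in\mathcal H$ vanishes at infinity. The reproducing property, Plancherel's theorem and Bernstein's inequality give
$$\|g\|_\infty\le\sqrt{k_0}\,\|g\|,\qquad\|\partial_jg\|\le\eta\|g\|,\qquad|g(u)-g(v)|\le m\eta\,|u-v|\,\|g\|_\infty.\tag{1}$$
For an integer $r\ge1$, let $w_r(u)\doteq\prod_j\big(\sin(\eta u_j/r)/(\eta u_j/r)\big)^r$. Then $w_r\in\mathcal H$, $w_r(0)=1$ and $|w_r(u)|\le\min\{1,(r/(\eta|u|))^r\}$. For $g\in\mathcal H$ and $\ell\in\mathbb R$, the function $(g-\ell)\,w_r(\cdot-x)$ lies in the Paley-Wiener space with parameter $2\eta$. Hence
$$(g(x)-\ell)^2\le2^mk_0\int(g(u)-\ell)^2\,w_r^2(u-x)\,du.\tag{2}$$

We make the following assumptions.

**A1.** *The pairs $(x_k,y_k)$ are i.i.d. and $\mathbb E[y_1^2]<\infty$.*

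**A2.** *The noises are independent of the inputs. They have mean zero and an unknown variance $\sigma^2$.*

**A3.** *The input distribution $P$ has a density $h_*$, which is unknown and may vanish.*

**A4.** *$f_*\in\mathcal H$, and $f_*^2\le\rho\,h_*$ for a known constant $\rho>0$.*

These are implied by the assumptions of [1]. We speak of the *symmetric case* if the noises are known to be symmetric about zero, and of the *general case* otherwise. By A4, $\|f_*\|^2\le\rho$ and $\|f_*\|_\infty\le B\doteq\sqrt{\rho k_0}$. In Sections 2–4, $C$ and $c$ denote positive constants that depend only on $m$ and may change from line to line.

## 2 Noise-Free Outputs

We first replace A4 by a constraint that can be read from the inputs. Partition $\mathbb R^m$ into a grid of cubes $Q$ of side $\delta\doteq1/(40m\eta)$, called *cells*. Then $\rho/\delta^m=(40\pi m)^mB^2$. By (1), each $g\in\mathcal H$ varies by at most $\|g\|_\infty/40$ on a cell.

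**Definition 2.** For a probability measure $\mu$ and $t\in(0,1]$, let $M_\mu(t)\doteq\sum_Q\min\{\mu(Q),t\}\in[t,1]$. A *$(\mu,t)$-slack* is a family $(u_Q)$ with $0\le u_Q\le t$ and $\sum_Qu_Q\le M_\mu(t)$. Put
$$\mathcal F_\mu(t)\doteq\Big\{g\in\mathcal H:\ \text{for some }(\mu,t)\text{-slack},\ \int_Qg^2\le\rho\,(\mu(Q)+u_Q)\text{ for all }Q\Big\}.$$

This set is convex and symmetric. It contains the ball of radius $\sqrt{\rho t}$ and lies in the ball of radius $\sqrt{2\rho}$. By A4, $f_*\in\mathcal F_P(t)$.

For $\lambda\ge1$ we have the comparison
$$\mu(Q)\le2(\mu'(Q)+t)\ \ \forall Q,\quad M_\mu(t)\le\lambda M_{\mu'}(t)\quad\Longrightarrow\quad\mathcal F_\mu(t)\subseteq\sqrt{3\lambda}\,\mathcal F_{\mu'}(t).\tag{3}$$
Indeed, given a $(\mu,t)$-slack $u$, let $v_Q=\min\{\mu(Q),2t\}+u_Q$. Then $\mu(Q)+u_Q\le2\mu'(Q)+v_Q$, and $v/(3\lambda)$ is a $(\mu',t)$-slack.

Let $P_n$ be the empirical distribution of the inputs, and define
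$$t_n\doteq\min\Big\{1,\frac{\ln(60n/\alpha)}n\Big\},\qquad\widehat{\mathcal F}\doteq\big\{g\in9\,\mathcal F_{P_n}(t_n):\|g\|^2\le\rho\big\}.$$

**Lemma 1.** *Under A1, A3 and A4, there is an event $E_0$ of probability at least $1-\alpha/3$ on which $f_*\in\widehat{\mathcal F}\subseteq54\,\mathcal F_P(t_n)$.*

*Proof.* Write $t=t_n$. If $t=1$, then (3) applies in both directions with $\lambda=1$. Otherwise $nt\ge4$. A binomial variable $Z$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and $\mathbb Ee^Z\le e^{2\mathbb EZ}$. So, for a fixed set $S$, each of the inequalities
$$P(S)\le2(P_n(S)+t),\qquad P_n(S)\le2P(S)+t\tag{4}$$
fails with probability at most $e^{-nt}$.

Let each cell with $P(Q)>1/n$ form its own group. List the other cells and group them greedily, closing a group once its mass exceeds $1/n$. This gives at most $n+1$ groups, each a single cell or of mass at most $2/n$. Let $U$ be the union of the cells with $P(Q)\le4t$. Let $E_0$ be the event that (4) holds for $U$ and for all groups. It fails with probability at most $2(n+2)e^{-nt}\le\alpha/3$.

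On $E_0$, every cell satisfies $P(Q)\le2(P_n(Q)+t)$ and $P_n(Q)\le2(P(Q)+t)$. For a cell in a group of mass at most $2/n$, this holds because both of its masses are at most $4/n+t\le2t$. Consequently $P_n(Q)\le10t$ for the cells in $U$, and $P_n(Q)>t$ for the remaining cells, whose number we denote by $H$. Therefore
$$tH+\tfrac14P(U)\le M_P(t)\le tH+P(U),\qquad tH+\tfrac1{10}P_n(U)\le M_{P_n}(t)\le tH+P_n(U).$$
Using (4) for $U$ and $M_\mu(t)\ge t$, we get $M_P(t)\le22M_{P_n}(t)$ and $M_{P_n}(t)\le9M_P(t)$. Now (3) gives $\mathcal F_P(t)\subseteq9\,\mathcal F_{P_n}(t)\subseteq54\,\mathcal F_P(t)$. □

Suppose that $y_k=f_*(x_k)$ for all $k$. We define the endpoints of $I(x)$ by the convex problems
$$\inf/\sup\quad g(x)\qquad\text{subject to}\quad g\in\widehat{\mathcal F},\quad g(x_k)=y_k\ \ (k\in[n]),\tag{5}$$
and set $I(x)=\emptyset$ if they are infeasible.

**Theorem 1.** *Assume A1, A3, A4 and noise-free outputs. For all $n$ and $\alpha$, the band (5) has reliability at least $1-\alpha$, and it always satisfies $\sup_x|I(x)|\le19\sqrt{\rho t_n/\delta^m}$.*

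*Proof.* On $E_0$ the function $f_*$ is feasible, which gives the reliability. Let $g$ be the difference of two distinct feasible functions, and let $Q$ be a cell where $|g|$ attains its maximum $A$. Then $|g|\ge39A/40$ on $Q$. Since $g$ vanishes at the inputs, $P_n(Q)=0$. Both feasible functions therefore have $\mathcal L^2(Q)$ norm at most $9\sqrt{\rho t_n}$, and so $\frac{39}{40}A\,\delta^{m/2}\le18\sqrt{\rho t_n}$. □

For comparison, the noise-free band of [1] has maximal width of order at least $n^{-1/4}$, although it uses $h_*$. Let $\kappa$ be its bound on the squared norm and $\bar f$ the minimum norm interpolant. By the formula in [4, Section IV-B], its width tends to $2\sqrt{k_0(\kappa-\|\bar f\|^2)}$ as $|x|\to\infty$. By Hoeffding's inequality, $\kappa-\|\bar f\|^2\ge\kappa-\|f_*\|^2\ge\rho\sqrt{\ln(1/\alpha)/(8n)}$ with probability at least $1-\alpha^{1/4}$.

## 3 Noisy Outputs

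With noise, the attainable width varies from point to point. Let $V_\mu(g)\doteq\int(g-\ell)^2d\mu$, where the *level* $\ell$ is $0$ in the symmetric case and $\int g\,d\mu$ in the general case. The *modulus* at $x$ is
$$\omega_\mu(x;t)\doteq\sup\big\{|g(x)|:\ g\in\mathcal F_\mu(t),\ V_\mu(g)\le B^2t\big\}.\tag{6}$$

**Lemma 2.** *For every probability measure $\mu$, every $x$ and all $0<\tau\le t\le1$:*

*(a) $B\sqrt t\le\omega_\mu(x;t)\le CB\,t^{1/4}$.*

*(b) $\omega_\mu(x;t)\le\sqrt{t/\tau}\;\omega_\mu(x;\tau)$.*

*(c) If $t\ge1/n$ and $\mu(Q)\le t$ for all cells within distance $(n-1)\delta$ of $x$, then $|g(x)|\le CB\sqrt t$ for all $g\in\mathcal F_\mu(t)$.*

*Proof.* (a) The function $\sqrt{\rho t/k_0}\,k(\cdot,x)$ has norm $\sqrt{\rho t}$ and attains its maximal modulus $B\sqrt t$ at $x$. It is thus feasible in (6), which proves the lower bound.

Conversely, let $g\ne0$ be feasible with level $\ell$. Changing the sign if needed, assume $\max g=\|g\|_\infty=A$. Since $g$ vanishes at infinity, it takes both values $A$ and $A/2$. One of them differs from $\ell$ by at least $A/4$. On a cell $Q$ where that value is taken, $|g|\ge A/5$ and $|g-\ell|\ge A/5$. Hence $A^2\delta^m\le25\rho(\mu(Q)+t)$ and $A^2\mu(Q)\le25B^2t$. Together with $A^2\le2B^2$, these give $A^4\le CB^4t$.

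(b) We have $M_\mu(t)\le(t/\tau)M_\mu(\tau)$. So if $g$ is feasible for $t$, then $\sqrt{\tau/t}\,g$ is feasible for $\tau$.

(c) By (2) with $r=m$ and $\ell=0$,
$$g(x)^2\le Ck_0\sum_Q\big(1+\operatorname{dist}(x,Q)/\delta\big)^{-2m}\int_Qg^2.$$
The weights have a bounded sum, and the nearby cells satisfy $\int_Qg^2\le2\rho t$. The other cells have weights at most $n^{-2m}\le t$, and their integrals add up to at most $2\rho$. □

We now construct the band. Let $N\doteq n(2n)^{2m}$, let $J$ be the smallest odd integer with $J\ge32\ln(3N/\alpha)$, and let $b\doteq\lfloor n/J\rfloor$. If $b<2$, we return $I(x)=[-B,B]$. Otherwise, we fix disjoint blocks $D_1,\dots,D_J\subseteq[n]$ of size $b$. Since $J\le C\ln(60n/\alpha)$, we have $t_n\ge c$ in the first case and $t_nb\ge c$ in the second.

A point $z$ of the lattice $\Gamma\doteq(\delta/n)\mathbb Z^m$ is *active* if $|z-x_k|\le n\delta$ for some $k\in[n]$. At most $N$ points are active. The worst-case bias of weights $a\in\mathbb R^{D_j}$ is
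$$d_j(z,a)\doteq\sup_{g\in\widehat{\mathcal F}}\Big|g(z)-\sum_{k\in D_j}a_kg(x_k)\Big|.$$
For active $z$, we choose $a=a^j(z)$ by the strongly convex problem
$$\text{minimize}\quad d_j(z,a)^2+B^2\|a\|_2^2,\tag{7}$$
which is unconstrained in the symmetric case and subject to $\sum_ka_k=0$ in the general case. For inactive $z$, we take $a=0$. The weights depend only on the inputs. Let $\Phi_j(z)$ be the square root of the objective in (7) at the chosen weights. Block $j$ proposes the interval with endpoints
$$\sum_{k\in D_j}a_ky_k\pm\big(d_j(z,a)+4\hat\sigma_j\|a\|_2\big),\qquad\hat\sigma_j\doteq B+\Big(\frac1b\sum_{k\in D_j}y_k^2\Big)^{1/2}.\tag{8}$$
Let $L_1(z)$ and $L_2(z)$ be the medians of the $J$ lower and the $J$ upper endpoints. For a query input $x$, let $z$ be a nearest lattice point, with ties broken by a fixed rule, and put
$$I(x)\doteq[\,L_1(z)-B/n,\ L_2(z)+B/n\,].\tag{9}$$

The next lemma shows that (7) achieves the modulus of the unknown distribution.

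**Lemma 3.** *Assume A1, A3, A4 and $b\ge2$. For each fixed $z$ and $j$, there is a variable $W_j(z)\ge0$, depending only on the inputs of block $j$, with two properties: $\mathbb EW_j(z)\le C\omega_P(z;t_n)$, and $\Phi_j(z)\le W_j(z)$ whenever $E_0$ holds and $z$ is active.*

*Proof.* Write $t=t_n$ and $\omega=\omega_P(z;t)$, and let $\|\cdot\|_{\mathcal F}$ be the Minkowski functional of $\mathcal F_P(t)$. Let the linear map $T:\mathcal H\to\mathcal L^2(P)$ subtract from each function its level. By (6) and homogeneity,
$$|g(z)|\le\omega\|g\|_{\mathcal F}+\frac{\omega}{B\sqrt t}\|Tg\|_{\mathcal L^2(P)}\qquad(g\in\mathcal H).$$
By the Hahn-Banach theorem, the functional $(g,Tg)\mapsto g(z)$ extends to $\mathcal H\times\mathcal L^2(P)$ under the same seminorm bound. Represent the second component of the extension by $\psi\in\mathcal L^2(P)$. In the general case, subtract from $\psi$ its mean. We obtain
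$$\|\psi\|_{\mathcal L^2(P)}\le\frac\omega{B\sqrt t},\qquad\Big|g(z)-\int\psi g\,dP\Big|\le\omega\|g\|_{\mathcal F}\quad(g\in\mathcal H).$$

Put $\bar\psi=0$ in the symmetric case and $\bar\psi=b^{-1}\sum_{k\in D_j}\psi(x_k)$ in the general case. The weights $a_k=(\psi(x_k)-\bar\psi)/b$ are feasible in (7). Define
$$\Delta\doteq\frac1b\sum_{k\in D_j}\psi(x_k)k(\cdot,x_k)-\mathbb E\big[\psi(x_1)k(\cdot,x_1)\big]\in\mathcal H.$$
On $E_0$, every $g\in\widehat{\mathcal F}$ has $\|g\|_{\mathcal F}\le54$, $\|g\|\le\sqrt\rho$ and $\|g\|_\infty\le B$. The reproducing property then gives $d_j(z,a)\le54\omega+\sqrt\rho\,\|\Delta\|+B|\bar\psi|$. So we may take
$$W_j(z)\doteq54\omega+\sqrt\rho\,\|\Delta\|+B|\bar\psi|+B\|a\|_2.$$
As the inputs are i.i.d., each of the last three terms has second moment at most $B^2\|\psi\|^2_{\mathcal L^2(P)}/b\le\omega^2/(tb)\le C\omega^2$. □

**Theorem 2.** *Assume A1–A4. For every sample size $n$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$, the constructed band satisfies, simultaneously for all $x\in\mathbb R^m$,*
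$$f_*(x)\in I(x)\qquad\text{and}\qquad|I(x)|\le C\Big(1+\frac\sigma B\Big)\,\omega_P(x;t_n).$$
*In particular, $\nu(I)\ge1-\alpha$. On the same event, whatever the input distribution,*
$$\sup_x|I(x)|\le C(B+\sigma)\Big(\frac{\ln(60n/\alpha)}n\Big)^{1/4}.$$

*Proof.* The last bound follows from the first by Lemma 2(a). The same lemma settles the case $b<2$, so assume $b\ge2$.

*Coverage on the lattice.* Condition on all inputs, which fixes the weights. In block $j$, let $e_j^2=b^{-1}\sum_{k\in D_j}\varepsilon_k^2$ and $\tilde\varepsilon_k=\varepsilon_k/e_j$, with $0/0=0$. The $\tilde\varepsilon_k$ are exchangeable, with second moment at most one. In the symmetric case they are also orthogonal. In the general case, $\sum_ka_k=0$ gives
$$\mathbb E\Big(\sum_ka_k\tilde\varepsilon_k\Big)^2=\big(\mathbb E\tilde\varepsilon_i^2-\mathbb E\tilde\varepsilon_i\tilde\varepsilon_l\big)\|a\|_2^2\qquad(i\ne l).$$
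In both cases the second moment of the sum is at most $2\|a\|_2^2$. Moreover, $e_j\le\hat\sigma_j$ because $\|f_*\|_\infty\le B$. By Chebyshev's inequality, the event $|\sum_ka_k\varepsilon_k|>4\hat\sigma_j\|a\|_2$ has conditional probability at most $1/8$.

These events are conditionally independent across blocks, and they are empty for inactive $z$. By Hoeffding's inequality, at least $J/4$ of them occur at a given $z$ with probability at most $e^{-J/32}\le\alpha/(3N)$. A union bound over the active points yields an event $E_1$ of probability at least $1-\alpha/3$ with the following property. On $E_0\cap E_1$, at every $z\in\Gamma$, more than $3J/4$ of the intervals (8) contain $f_*(z)$.

*Width on the lattice.* Let $\Gamma_P$ consist of the origin and of the lattice points within distance $(n-1)\delta$ of a cell with $P(Q)>t_n$. This set is deterministic. There are fewer than $n$ such cells, so $|\Gamma_P|\le N$.

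Call block $j$ *regular at $z$* if $W_j(z)\le16\,\mathbb EW_j(z)$ and $\hat\sigma_j\le16(2B+\sigma)$. Since $\mathbb E\hat\sigma_j\le2B+\sigma$, Markov's inequality shows that each block is irregular with probability at most $1/8$, independently of the others. As above, on an event $E_2$ of probability at least $1-\alpha/3$, more than $3J/4$ blocks are regular at each $z\in\Gamma_P$.

Work on $E_0\cap E_1\cap E_2$. If $z\in\Gamma_P$ is active, Lemma 3 gives $\Phi_j(z)\le C\omega_P(z;t_n)$ for the blocks regular at $z$. For any other $z$, apply Lemma 2(c), with $\mu=P_n$ if $z$ is inactive and with $\mu=P$ if $z\notin\Gamma_P$. For all $j$, it gives
$$\Phi_j(z)\le d_j(z,0)\le CB\sqrt{t_n}\le C\omega_P(z;t_n),$$
and for such $z$ we use the blocks that are regular at the origin.

The half-length of (8) is at most $(1+4\hat\sigma_j/B)\Phi_j(z)$. Thus, at each $z\in\Gamma$, more than $J/2$ intervals both contain $f_*(z)$ and have length at most $\lambda(z)\doteq C(1+\sigma/B)\,\omega_P(z;t_n)$. It follows that
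$$f_*(z)-\lambda(z)\le L_1(z)\le f_*(z)\le L_2(z)\le f_*(z)+\lambda(z).$$

*Arbitrary inputs.* Let $z$ be the lattice point assigned to $x$. By (1), $|g(x)-g(z)|\le B/n$ for all $g\in\mathcal F_P(t_n)$, including $f_*$. Hence $f_*(x)\in I(x)$ and $\omega_P(z;t_n)\le\omega_P(x;t_n)+B/n$. Finally, $B/n\le B\sqrt{t_n}\le\omega_P(x;t_n)$. □

The coverage argument uses no moments of the noise. Also, apart from $f_*\in\mathcal H$, A3 and A4 enter only through $\int_Qf_*^2\le\rho P(Q)$. Under this weaker condition, Theorems 1 and 2 hold for discrete and singular inputs too.

If the risk $\alpha/(n(n+1))$ is used at sample size $n$, the guarantees hold for all $n$ at once. By the Borel-Cantelli lemma, the bands then converge to $f_*$ uniformly and almost surely, at the stated rates.

## 4 Lower Bounds

From now on, $\sigma>0$ and $\alpha\le1/4$. Put
$$\tau\doteq\min\{1,\ln(1/\alpha)/n\},\qquad p_\alpha\doteq1-\alpha-\alpha^{1/3}>0.1.$$
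An interval estimate is *honest at $x$ for a density $h$* if it contains $f_*(x)$ with probability at least $1-\alpha$ whenever A1–A4 hold with $h_*=h$. In the symmetric case this is required only for symmetric noises. Such an estimate may depend on $h$ and need not cover at any other point.

We use the classical two-point argument, cf. [10]. Suppose that an interval $I$ covers $v_i$ with probability at least $1-\alpha$ under $\mathbb P_i$, for $i=0,1$. Then
$$\mathbb E_1(d\mathbb P_0/d\mathbb P_1)^2\le\alpha^{-1/3}\quad\Longrightarrow\quad\mathbb P_0\big(|I|\ge|v_1-v_0|\big)\ge p_\alpha,\tag{10}$$
because the Cauchy-Schwarz inequality gives $\mathbb P_0(v_1\notin I)\le\alpha^{1/3}$.

**Lemma 4.** *Let $I$ be honest at $x$ for $h$, and let $f$ and $f+g$ both satisfy A4 with $h_*=h$. Suppose that $\|g-\ell\|_\infty\le\sigma$ and $\int(g-\ell)^2h\le\sigma^2\tau/6$ for some $\ell\in\mathbb R$, with $\ell=0$ in the symmetric case. Then, under $f_*=f$, input density $h$ and $\mathcal N(0,\sigma^2)$ noises, $\mathbb P(|I|\ge|g(x)|)\ge p_\alpha$.*

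*Proof.* Let $\mathbb P_0$ be the law just described. Let $\mathbb P_1$ be the law with the function $f+g$ and $\mathcal N(-\ell,\sigma^2)$ noises.

If $\ell\ne0$, we follow Bahadur and Savage [11]. The mixture $(1-\beta)\mathcal N(-\ell,\sigma^2)+\beta\,\mathcal N(\ell(1-\beta)/\beta,\sigma^2)$ has mean zero and finite variance. The law of the sample under this noise is within $n\beta$ of $\mathbb P_1$ in total variation. Letting $\beta\to0$ shows that $I$ covers $(f+g)(x)$ with $\mathbb P_1$-probability at least $1-\alpha$. For $\ell=0$ this is immediate.

Since $e^v\le1+2v$ on $[0,1]$,
$$\mathbb E_1(d\mathbb P_0/d\mathbb P_1)^2=\Big(\int e^{(g-\ell)^2/\sigma^2}h\Big)^n\le e^{n\tau/3}\le\alpha^{-1/3},$$
and (10) applies. □

A function $g$ that is feasible in (6) need not satisfy A4. We repair this by adding a multiple of $g^2$ to the input density. The added inputs fall exactly where $g$ is large, so they might reveal $g$. The next lemma shows that they do not.

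**Lemma 5.** *If $g\in\mathcal F_\mu(\tau)$ and $\int(g-\ell)^2d\mu\le B^2\tau$, then $\|g\,(g-\ell)\|^2\le C\rho B^2\tau$.*

*Proof.* Extrema and oscillations below are taken over closed cells. We begin with a Plancherel-Pólya type estimate. On an interval, a smooth function equals its mean plus the integral of its derivative against a kernel bounded by one. Applying this in each coordinate gives
$$\operatorname{osc}_QG\le2\sum_{\emptyset\ne S\subseteq[m]}\delta^{|S|-m}\int_Q|\partial_SG|,\qquad\partial_S\doteq\prod_{j\in S}\partial_j.$$
If $G$ lies in the Paley-Wiener space with parameter $2\eta$, the Cauchy-Schwarz and Minkowski inequalities and (1) yield
$$\Big(\sum_Q\delta^m(\operatorname{osc}_QG)^2\Big)^{1/2}\le2\big((1+2\eta\delta)^m-1\big)\|G\|\le\tfrac18\|G\|.\tag{11}$$
Taking $G=g$ shows that $\sum_Q\max_Qg^2\le2\|g\|^2/\delta^m\le CB^2$.

Now let $G=g(g-\ell)$, $\xi_Q=\min_Q|g|$ and $\zeta_Q=\min_Q|g-\ell|$. We claim that
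$$\min_Q|G|\le4\xi_Q\zeta_Q+3\operatorname{osc}_QG.\tag{12}$$
By symmetry we may assume $\ell\ge0$. Let $[v_1,v_2]$ be the range of $g$ on the cell. If it contains $0$ or $\ell$, the left side vanishes. If it lies outside $[0,\ell]$, then $\xi_Q$ and $\zeta_Q$ are attained at the same point. Otherwise $\xi_Q=v_1$ and $\zeta_Q=\ell-v_2$, and there are three possibilities.

- If $v_1\ge\ell/4$, then $\min_Q|G|\le\ell(\ell-v_2)\le4\xi_Q\zeta_Q$.
- If $v_2\le\ell/2$, then $\min_Q|G|\le v_1\ell\le2\xi_Q\zeta_Q$.
- If neither holds, $g$ takes the values $\ell/4$ and $\ell/2$. Then $\min_Q|G|\le3\ell^2/16$ and $\operatorname{osc}_QG\ge\ell^2/16$.

This proves (12), so $\max_Q|G|\le4\xi_Q\zeta_Q+4\operatorname{osc}_QG$. By (11), $\|G\|\le4(\sum_Q\delta^m\xi_Q^2\zeta_Q^2)^{1/2}+\|G\|/2$. If $u$ is a slack for $g$, it follows that
$$\|G\|^2\le64\sum_Q\delta^m\xi_Q^2\zeta_Q^2\le64\rho\sum_Q(\mu(Q)+u_Q)\,\zeta_Q^2.$$
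Here $\sum_Q\mu(Q)\zeta_Q^2\le B^2\tau$. Since $\zeta_Q\le\xi_Q+|\ell|$, we also have $\sum_Qu_Q\zeta_Q^2\le CB^2\tau+2\ell^2M_\mu(\tau)$. Finally, multiply $\ell^2\le2\zeta_Q^2+2\max_Qg^2$ by $\min\{\mu(Q),\tau\}$ and sum over the cells. This gives $\ell^2M_\mu(\tau)\le CB^2\tau$. □

Let the neighborhood $\mathcal U(P)$ consist of the absolutely continuous distributions $P'\ge P/2$ such that, for some $(P,\tau)$-slack, $P'(Q)\le2P(Q)+u_Q$ for all $Q$. Up to a factor of two, they add at most $\ln(1/\alpha)$ expected observations to any cell.

**Theorem 3.** *Let $P$ be any distribution with a density $h$, let $x\in\mathbb R^m$, and let $n\ge1$.*

*(a) Under A1–A4 with any input distribution $P'\in\mathcal U(P)$, the band of Theorem 2 satisfies, with probability at least $1-\alpha$,*
$$|I(x)|\le C\Big(1+\frac\sigma B\Big)\sqrt{1+\frac{\ln(60n)}{\ln(1/\alpha)}}\ \ \omega_P(x;\tau).$$

*(b) There is a $P'\in\mathcal U(P)$, with density $h'$, such that every interval $I'$ that is honest at $x$ for $h'$ satisfies, with probability at least $p_\alpha$,*
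$$|I'|\ge c\min\{1,\sigma/B\}\ \omega_P(x;\tau).$$
*This holds under inputs from $P'$ and $\mathcal N(0,\sigma^2)$ noises, for every $f_*\in\mathcal H$ with $f_*^2\le\rho h/4$.*

*Proof.* (a) We have $M_{P'}(\tau)\le3M_P(\tau)$, so (3) gives $\mathcal F_{P'}(\tau)\subseteq3\mathcal F_P(\tau)$. Also $V_P\le2V_{P'}$. Hence $\omega_{P'}(x;\tau)\le3\omega_P(x;\tau)$. Now apply Theorem 2 and Lemma 2(b), noting that $t_n/\tau\le\ln(60n/\alpha)/\ln(1/\alpha)$.

(b) Choose $g$ feasible in (6) for $(P,\tau)$, with level $\ell$ and $|g(x)|\ge\omega_P(x;\tau)/2$. Then $\|g-\ell\|_\infty\le3B$. Put
$$h'\doteq(1-\theta)h+\frac{g^2}{4\rho},\qquad\theta\doteq\frac{\|g\|^2}{4\rho}\le\frac12.$$
This is the density of some $P'\in\mathcal U(P)$. By Lemma 5, $\int(g-\ell)^2h'\le CB^2\tau$. For $0\le\lambda\le1/3$ we have $(f_*+\lambda g)^2\le\rho h/2+2g^2/9\le\rho h'$. Thus Lemma 4 applies to the perturbation $\lambda g$ and the constant $\lambda\ell$, with $\lambda=c\min\{1,\sigma/B\}$. □

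For fixed $\sigma/B$, the two bounds differ by a factor $O(\sqrt{\ln n})$. They differ only by a constant if $\alpha\le n^{-\beta}$ for a fixed $\beta>0$. If $h>0$, then $h'>0$, so (b) holds within the known-density model of [1].

## 5 Inputs with Polynomial Tails

We finally consider densities $h(u)\asymp(1+|u|)^{-s}$ with $s>m$, such as Student densities. For these, the lower bounds hold at $P$ itself. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $m,\eta,\rho,\sigma$ and $h$. Let $\gamma(t)\doteq0$ in the symmetric case and $\gamma(t)\doteq t^{s/(4s-2m)}$ in the general case. Define
$$\varphi(x;t)\doteq\min\Big\{\sqrt{h(x)},\ \sqrt{t/h(x)}+\gamma(t)\Big\}.$$

**Theorem 4.** *Let $P$ have such a density $h$. In (b) and (c), probabilities refer to inputs from $P$, $f_*=0$ and $\mathcal N(0,\sigma^2)$ noises.*

*(a) $\omega_P(x;t)\asymp\varphi(x;t)+\sqrt t$, uniformly in $x\in\mathbb R^m$ and $t\in(0,1]$.*

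*(b) An interval that is honest at $x$ for $h$ has length $\gtrsim\varphi(x;\tau)$ with probability at least $p_\alpha$. If it is honest at $x$ for every density, the bound improves to $\varphi(x;\tau)+\sqrt\tau$.*

*(c) Let the bands $I$ have reliability at least $1-\alpha$ under A1–A4 with $h_*=h$, and let $R=R_n\to\infty$. With probability at least $1-2\alpha-o(1)$,*
$$\sup_{R\le|x|\le2R}|I(x)|\gtrsim\min\Big\{R^{-s/2},\ \sqrt{R^s\ln R/n}\Big\}.$$

*Proof.* Fix an even integer $r\ge s+m+2$ and let $w=w_r$, so that $0\le w\le1$. We repeatedly use
$$(1+|u-x|)^{-s}\lesssim h(u)/h(x)\lesssim(1+|u-x|)^s.\tag{13}$$

*Upper bound in (a).* Let $g$ be feasible in (6), with level $\ell$. By (2), (13) and $\int_Qg^2\le\rho(P(Q)+t)$, for all $x$,
$$g(x)^2\lesssim h(x)+t,\qquad(g(x)-\ell)^2\lesssim t/h(x).$$
It remains to bound $\ell$ in the general case. For $R\ge1$, the set $\{|u|\ge R\}$ has $P$-mass $\asymp R^{m-s}$. Averaging $\ell^2\le2(g-\ell)^2+2g^2$ over it with respect to $P$ gives $\ell^2\lesssim tR^{s-m}+R^{-s}+t$. The choice $R=t^{-1/(2s-m)}$ yields $|\ell|\lesssim\gamma(t)$.

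*Lower bounds in (a) and (b).* Let $\epsilon>0$ be a small constant. First take the bump
$$g=A\,w(\cdot-x),\qquad A=\epsilon\min\big\{\sqrt{h(x)},\sqrt{t/h(x)}\big\},\qquad\ell=0.$$
By (13), it satisfies
$$g^2\lesssim\epsilon^2h,\qquad\|g-\ell\|_\infty\lesssim\epsilon,\qquad\int(g-\ell)^2h\lesssim\epsilon^2t.\tag{14}$$

In the general case, also take the plateau
$$g(u)=A\big(1-(1-w(u/R))^r\big),\qquad A=\ell=\epsilon R^{-s/2},\qquad R=R_0\max\{t^{-1/(2s-m)},1+|x|\}.$$
Here the constant $R_0\ge r$ is so large that $w\ge1/2$ on $\{|u|\le1/R_0\}$. The function $g$ is a polynomial of degree $r$ in $w(\cdot/R)$ without constant term, so $g\in\mathcal H$. From $0\le g\le Ar\,w(\cdot/R)$ we get $g(u)^2\lesssim\epsilon^2(R+|u|)^{-s}$. From $|g(u)-A|\lesssim A\min\{1,|u|/R\}^r$ we get $\int(g-A)^2h\lesssim A^2R^{m-s}\le\epsilon^2t$. So (14) holds again, and
$$g(x)\ge A/2\gtrsim\epsilon\min\{\gamma(t),\sqrt{h(x)}\}.$$

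One of these functions has $g(x)\gtrsim\epsilon\varphi(x;t)$. For small $\epsilon$, (14) makes it feasible in (6). Together with Lemma 2(a), this proves (a). For $t=\tau$, it also meets the conditions of Lemma 4 with $f=0$, which proves the first claim of (b).

For the second claim, let $\theta=\tau/(6+3B^2/\sigma^2)$, $g=\sqrt{\rho\theta/k_0}\,k(\cdot,x)$ and $h'=(1-\theta)h+g^2/\rho$. Then $h'$ is a density, $g^2\le\rho h'$, and $g(x)=\|g\|_\infty=B\sqrt\theta$. Let $\mathbb P_1$ be the law with regression function $g$, input density $h'$ and the same Gaussian noise. Then
$$\mathbb E_1(d\mathbb P_0/d\mathbb P_1)^2=\Big(\int\frac{h^2}{h'}e^{g^2/\sigma^2}\Big)^n\le e^{n\theta(2+B^2/\sigma^2)}\le\alpha^{-1/3}.$$
By (10), the length is $\gtrsim\sqrt\tau$ with probability at least $p_\alpha$. We use the larger of the two lower bounds.

*Proof of (c).* Let $K=\lfloor\sqrt R\rfloor$ and $z_i=(R+i\sqrt R,0,\dots,0)$ for $i\in[K]$. Put $g_i=A\,w(\cdot-z_i)$, where $A$ is $\epsilon$ times the minimum in (c). For small $\epsilon$, each $g_i$ satisfies A4 and $0\le g_i\le\sigma$. By (13) and the choice of $r$,
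$$\int g_ig_jh\lesssim\frac{A^2R^{-s}}{1+|z_i-z_j|}.$$
Let $\Lambda_i$ be the likelihood ratio of $f_*=g_i$ against $f_*=0$. For small $\epsilon$,
$$\mathbb E_0[\Lambda_i\Lambda_j]=\Big(\int e^{g_ig_j/\sigma^2}h\Big)^n\le\exp\Big(\frac{\ln R}{4(1+|z_i-z_j|)}\Big).$$
The average of the $\Lambda_i$ therefore has second moment at most $R^{1/4}/K+\exp(\ln R/(4\sqrt R))=1+o(1)$. So the mixture of the $K$ alternatives is within $o(1)$ of $\mathbb P_0$ in total variation.

Consider the event that every $I(z_i)$ contains $0$ and is shorter than $A$. On it the band misses every $g_i$, so it has probability at most $\alpha$ under each alternative, and at most $\alpha+o(1)$ under $\mathbb P_0$. Since the band contains the zero function with $\mathbb P_0$-probability at least $1-\alpha$, (c) follows. □

For fixed $\alpha$, Theorems 2 and 4 have four consequences.

1. *The uniform rate is optimal.* Taking $R=(n/\ln n)^{1/(2s)}$ in (c) gives the lower bound $(\ln n/n)^{1/4}$, even for known $h$ and Gaussian noises.
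2. *The factor $\sqrt{\ln n}$ is necessary.* Take $R=n^{\beta/s}$ with $(s-m)/(2s-m)<\beta<1/2$. Then $\omega_P(x;\tau)\asymp\sqrt{R^s/n}$ for $R\le|x|\le2R$. By (c), every reliable band is wider by a factor of order $\sqrt{\ln n}$ somewhere in this shell.
3. *Not knowing the density costs an additive $n^{-1/2}$,* up to the logarithmic factor. This term matters only where $h(x)\lesssim1/n$.
4. *Symmetry changes the rate.* At a fixed $x$, up to logarithms, the optimal width is $n^{-1/2}$ in the symmetric case and $n^{-s/(4s-2m)}$ in the general case. For Cauchy inputs on the line, the latter is $n^{-1/3}$.

The constants above are conservative, and the gap between the two bounds of Theorem 3 grows as $\sigma/B$ tends to zero or infinity. Problems (5) and (7) are convex but involve an infinite-dimensional set, and we have not studied their numerical solution.
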